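# The Exact Polynomial-Time Ratio of r-Round Worst-case Active Learning with Jointly Submodular Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study worst-case pool-based active learning when $k$ queries, each with $m$ possible labels, must be made in $r$ batches. Cuong, Lee and Ye showed that a sequential greedy policy obtains $1-1/e$ of the optimum for pointwise monotone submodular utilities with minimal dependency. We ask how much of this guarantee a deterministic $r$-round policy can keep. For utilities that are monotone submodular on the set of all example–label pairs, and for $r$ dividing $k$, the best polynomial-time ratio is exactly
$$\rho(m,r)=1-\Big(1-\frac{1-e^{-m/r}}{m}\Big)^r$$
unless P = NP. With unlimited computation, the worst-case ratio is still at most $\rho(\lfloor m/2\rfloor,r)$, and $o(k)$ rounds cannot beat $1-1/e$. If every round may make $k$ queries, the optimal ratio with unlimited computation is exactly $1-(1-1/m)^r$. All the lower bounds use coverage utilities. For the whole class of Cuong, Lee and Ye, we show that a policy with $O(m^2/\varepsilon^2)$ rounds and ratio $1-1/e-\varepsilon$ exists.

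## 1 INTRODUCTION

In pool-based active learning, a learner chooses which examples of a pool to have labeled. Cuong et al. (2014, Theorem 3) proved a general worst-case guarantee for this problem. If the utility is pointwise monotone submodular and has minimal dependency, then greedily maximizing the worst-case gain achieves $1-1/e$ of the best adaptive policy. Their results on least confidence and on the worst-case generalized Gibbs error both follow from this theorem.

For efficient policies the constant cannot be raised, since maximum coverage is a special case (Feige, 1998). But the greedy policy waits for each label before choosing the next example, so it uses $k$ rounds. In this paper, we determine how far the number of rounds can be reduced.

Our main result concerns *jointly submodular* utilities, which are monotone submodular on all example–label pairs. This class contains both utilities to which Cuong et al. apply their theorem. We give an efficient $r$-round policy with ratio $\rho(m,r)$, and we prove that any larger constant is NP-hard to achieve, for every fixed $m\ge2$ and $r\ge1$. With binary labels, the thresholds for one, two and three rounds are about $0.432$, $0.532$ and $0.567$. For $r\ge m$,
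$$\rho(m,r)=1-\frac1e-\frac{m-1}{2er}+O\Big(\frac{m^2}{r^2}\Big).\tag{1}$$
So an efficient policy needs $(1+o(1))(m-1)/(2e\varepsilon)$ rounds to come within $\varepsilon\to0$ of the sequential guarantee, and this many suffice, however large the pool is.

Most of this obstacle is not computational. For $m\ge4$, even policies with unlimited computation need $\Omega(m/\varepsilon)$ rounds. Table 1 lists the results.

**Table 1:** Ratios of deterministic $r$-round policies to the best sequential policy with $k$ queries. The first two rows assume that $r$ divides $k$. The limits hold up to any fixed $\varepsilon>0$.

| Utility | Queries | Computation | Achievable | Limit |
|---|---|---|---|---|
| Jointly submodular | $k$ in total | Polynomial | $\rho(m,r)$ (Thm 1) | $\rho(m,r)$ unless P = NP (Thm 2) |
| Jointly submodular | $k$ in total | Unlimited | $\rho(m,r)$ (Thm 1) | $\rho(\lfloor m/2\rfloor,r)$ (Thm 3) |
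| Jointly submodular | $k$ per round | Unlimited | $1-(1-1/m)^r$ (Thm 4) | $1-(1-1/m)^r$ (Thm 4) |
| Pointwise submodular | $k$ in total | Unlimited | $1-1/e-8m/\sqrt r$ (Thm 5) | $\rho(\lfloor m/2\rfloor,r)$ (Thm 3) |

The worst-case theorem was extended to budget constraints by Cuong and Xu (2016) and to $p$-systems by Tang (2021), in both cases with sequential policies. Guillory and Bilmes (2010) proved a large adaptivity gap for a covering problem in which the labeling comes from a restricted class. Here, as in Cuong et al. (2014), every labeling is possible. When each pair covers a single point, the one-round problem is close to the question of hypergraphs whose small subfamilies have small covers (Bucić et al., 2021).

More is known in the average case. Asadpour and Nazerzadeh (2016) found the adaptivity gap $e/(e-1)$ for independent labels. Esfandiari et al. (2021) obtained $1-1/e-\varepsilon$ for adaptive submodular utilities in polylogarithmically many rounds, and Ghuge et al. (2021) gave round tradeoffs for stochastic cover. These results do not apply to adversarial labels, where the number of labels turns out to govern the tradeoff.

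The lower bounds concern the general theorem. We do not claim that version space reduction itself needs many rounds.

## 2 PRELIMINARIES

Let $\mathcal X$ be a finite pool and $\mathcal Y=\{1,\dots,m\}$, with $m\ge2$. A partial labeling $\mathcal D$ is a set of pairs $(x,y)$ with at most one pair for each example. For a labeling $h\in\mathcal Y^{\mathcal X}$, write $h|_S=\{(x,h(x)):x\in S\}$. We write $A+\xi$ for $A\cup\{\xi\}$ and $u^+$ for $\max\{u,0\}$.

A utility with minimal dependency is a function $f$ of partial labelings. We assume $f(\emptyset)=0$ and use three nested classes.

- $f$ is *pointwise submodular* if $S\mapsto f(h|_S)$ is monotone submodular for every $h$. This is the class of Cuong et al. (2014).
- $f$ is *jointly submodular* if it is the restriction of a monotone submodular function $F$ on all subsets of $\mathcal X\times\mathcal Y$.
- $f$ is a *coverage utility* if each pair covers a subset of a finite weighted universe and $f(\mathcal D)$ is the weight covered by $\mathcal D$.

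Version space reduction is a coverage utility, in which $(x,y)$ covers the hypotheses that it eliminates. So is total generalized version space reduction, whose universe consists of pairs of hypotheses.

An *$r$-round policy* chooses $r$ possibly empty batches of new examples and sees the labels after each batch. Each batch, including its size, may depend on the earlier labels. Policies are deterministic, as in Cuong et al. (2014). A policy has *budget* $k$ if it never queries more than $k$ examples in total. Its value $f_{\rm worst}(\pi)$ is its minimum final utility over all $h\in\mathcal Y^{\mathcal X}$. Let $\mathrm{OPT}_k=\mathrm{OPT}_k(f)$ be the largest value with budget $k$ and any number of rounds.

After observing $\mathcal D$, the residual utility on the unqueried examples is $f_{\mathcal D}(A)=f(\mathcal D\cup A)-f(\mathcal D)$. It belongs to the same class as $f$. Define $V_k(f)=\min_h\max_{|P|\le k}f(h|_P)$. For every $\mathcal D$,
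$$V_k(f_{\mathcal D})\ \ge\ \mathrm{OPT}_k(f_{\mathcal D})\ \ge\ \mathrm{OPT}_k(f)-f(\mathcal D).\tag{2}$$
The first inequality holds because a policy selects at most $k$ examples under each $h$. For the second, run an optimal policy for $f$ and answer its queries in $\mathrm{dom}(\mathcal D)$ from $\mathcal D$.

## 3 GREEDY SELECTION OF BATCHES

### 3.1 A CERTIFICATE FOR A BATCH

A batch must be useful under all of its labelings. We certify this by reserving an amount $\lambda_s$ of utility under every label of the $s$-th example. The reservation uses the polymatroid convolution of Edmonds (1970).

Suppose distinct examples $x_1,\dots,x_t$ and amounts $\lambda_1,\dots,\lambda_t$ have been chosen. Put $E_t=\{x_1,\dots,x_t\}\times\mathcal Y$ and $\Lambda_t=\sum_{s\le t}\lambda_s$. Let $z$ be the additive weight with $z(x_s,y)=\lambda_s$, and define
$$G_t(A)=\min_{B\subseteq E_t}\{F(A\cup B)+z(E_t\setminus B)\},\qquad c_t(\xi)=G_t(\{\xi\})-G_t(\emptyset).$$
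For the next example $x_{t+1}$, we set $\lambda_{t+1}=\min_y c_t(x_{t+1},y)$ and let $y_{t+1}$ be a minimizing label.

**Lemma 1.** *For any sequence of distinct examples:*

*(a) $G_t$ is monotone submodular, $G_t\ge F$, and $G_t(\emptyset)\le m\Lambda_t$.*

*(b) $c_t(x_s,y_s)=0$ for all $s\le t$.*

*(c) $F(h|_{\{x_1,\dots,x_t\}})\ge\Lambda_t$ for every $h$.*

### 3.2 NEAR-OPTIMALITY IN r ROUNDS

Our policy builds each batch afresh from the residual utility. It adds $k/r$ examples, or stops if the pool is exhausted, using the criterion
$$x_{t+1}=\arg\max_{x\notin\{x_1,\dots,x_t\}}\ \min_y c_t(x,y).\tag{3}$$

**Theorem 1.** *Let $f$ be jointly submodular, with a value oracle for $F$, and let $r$ divide $k$. The $r$-round policy $\pi$ using Equation (3) runs in polynomial time, has budget $k$, and satisfies $f_{\rm worst}(\pi)\ge\rho(m,r)\,\mathrm{OPT}_k$.*

The idea is that each unit of certified utility removes at most $m$ units from what can still be reserved. Appendix A proves Lemma 1 and Theorem 1.

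## 4 LOWER BOUNDS

### 4.1 PROBES

To match Theorem 1, an adversary must push each batch into a $1/m$ fraction of the universe. Later batches must be unable to repair this imbalance, while a sequential learner must still be able to cover almost everything. We obtain all three properties from one construction on a biased cube, of the kind used in long-code reductions (Khot and Regev, 2008).

Fix a rational $\delta\in(0,1/(2m))$ and a large integer $d\ge1/\delta$. Let $\mu$ be the distribution on $\Omega=\{0,1\}^d$ whose coordinates are independent with mean $1/m$. We call the points of $\Omega$ *cells*.

A *probe* is a tuple $(\nu_1,\dots,\nu_m)$ of product distributions on $\Omega$. Write $p_y(i)=\nu_y(v_i=1)$. We require each coordinate $i$ to be of one of two kinds:

- *owned* by a label $y_0$, meaning that $p_y(i)=\mathbf 1(y=y_0)$ for all $y$; or
- *shared*, meaning that $p_y(i)\in\{1/m-\delta,\,1/m+\delta\}$ for all $y$.

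We also require each label to own at least $(1/m-\delta)d$ coordinates. There are finitely many probes.

The density $a_y=\nu_y/\mu$ has mean 1 under $\mu$ and is at most $M=m^d$. The *load* of a collection of labeled probes is the function $\ell=\frac1k\sum a_y$ on $\Omega$, with one term for each probe and its label.

**Lemma 2.** *If $d$ is large enough in terms of $m$ and $\delta$, then for every $w:\Omega\to[0,1]$ some probe satisfies $\mathbb E_{\nu_y}w\le\mathbb E_\mu w+\delta$ for all $y$.*

From now on, $d$ is fixed as in Lemma 2. A sequential learner can then keep the load nearly flat.

**Lemma 3.** *If $k\ge M/\delta^2$, there is a rule for choosing $k$ probes sequentially such that $\mathbb E_\mu\min\{1,\ell\}\ge1-2\delta$, whatever labels they receive.*

Against a batch learner, the adversary draws independent uniform coordinates $i_1,\dots,i_r$. Let $c=1-e^{-m/r}$. A probe in batch $j$ receives a label minimizing
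$$\prod_{l\le j}\big(1-c\,p_y(i_l)\big),\tag{4}$$
with ties going to the smallest label.

**Lemma 4.** *Suppose that batch $j$ is a multiset of probes determined by $i_1,\dots,i_{j-1}$, and that there are always at most $k$ probes in total. Then for some outcome of $(i_1,\dots,i_r)$,*
$$1-\mathbb E_\mu e^{-\ell}\le\rho(m,r)+O(\delta),$$
*where the implied constant depends only on $m$ and $r$.*

Appendix B proves these lemmas. Lemma 2 adapts the martingale steering used in attacks on coin-flipping protocols (Kalai et al., 2018; Etesami et al., 2020). Lemma 3 is a potential argument in the style of Blackwell (1956).

### 4.2 EFFICIENT POLICIES

**Theorem 2.** *Fix $m\ge2$, $r\ge1$ and $\varepsilon>0$. Unless P = NP, no polynomial-time $r$-round policy with budget $k$ achieves $(\rho(m,r)+\varepsilon)\,\mathrm{OPT}_k$ on all explicitly given coverage utilities with $m$ labels. This holds even when $r$ divides $k$.*

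The idea is to put a hard coverage instance in every cell. On a yes-instance, a load $\ell$ can cover a fraction $\min\{1,\ell\}$ of the cell. On a no-instance, it covers at most about $1-e^{-\ell}$. Lemmas 3 and 4 then separate the two cases. See Appendix C.

### 4.3 POLICIES WITH UNLIMITED COMPUTATION

The formula for $\rho$ also makes sense with one label, where it gives $\rho(1,r)=1-1/e$.

**Theorem 3.** *Fix $m\ge2$ and $\varepsilon>0$.*

*(a) For every fixed $r$ and all large $k$, there is a coverage utility with $m$ labels and $\mathrm{OPT}_k>0$ on which every $r$-round policy with budget $k$ has value at most $(\rho(\lfloor m/2\rfloor,r)+\varepsilon)\,\mathrm{OPT}_k$.*

*(b) There is $\eta>0$ such that, for all large $k$, there is a coverage utility with $m$ labels and $\mathrm{OPT}_k>0$ on which every policy with budget $k$ and at most $\eta k$ rounds has value at most $(1-1/e+\varepsilon)\,\mathrm{OPT}_k$.*

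Here disjoint sets are placed along the paths of a tree. A sequential learner follows one path. Against a batch, the adversary spends one bit of each label to keep the learner off any long path. See Appendix D. By Equation (1), part (a) gives the lower bound of $\Omega(m/\varepsilon)$ rounds for $m\ge4$.

### 4.4 LARGER BUDGETS

Allowing $k$ queries in every round gives another exact tradeoff, and no further constant factor in the budget helps.

**Theorem 4.** *Fix $m\ge2$ and $r\ge1$.*

*(a) For every jointly submodular utility, some $r$-round policy with at most $k$ queries per round has value at least $(1-(1-1/m)^r)\,\mathrm{OPT}_k$.*

*(b) For all $C\ge1$, $\varepsilon>0$ and all large $k$, there is a coverage utility with $\mathrm{OPT}_k>0$ on which every $r$-round policy with budget $Ck$ has value at most $(1-(1-1/m)^r+\varepsilon)\,\mathrm{OPT}_k$.*

See Appendix E. For one round and budget $k$, the optimal ratio is therefore $1/m$, while the optimal efficient ratio is $(1-e^{-m})/m$.

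## 5 POINTWISE SUBMODULAR UTILITIES

The lower bounds above apply to the whole class of Cuong et al. (2014). The policy of Section 3 does not, because it evaluates $F$ on sets with conflicting labels. A number of rounds independent of $k$ and $|\mathcal X|$ is nevertheless enough.

**Theorem 5.** *For every pointwise submodular utility and all $r,k\ge1$, some $r$-round policy with budget $k$ has value at least $(1-1/e-8m/\sqrt r)\,\mathrm{OPT}_k$.*

The proof first finds a set $m$ times larger than the batch that is good under random labels. A coupling in the style of McDiarmid (1981) then gives a subset that is good under every labeling. See Appendix F. We make no claim about running time here.

## 6 CONCLUSION

For jointly submodular utilities, we determined the best efficient $r$-round ratio, assuming P ≠ NP, and the best unrestricted ratio with $k$ queries per round. For the whole pointwise submodular class, boundedly many rounds approach $1-1/e$, and a constant improvement requires $\Omega(k)$ rounds. Two questions remain open: the exact unrestricted ratio with total budget $k$ for $r\ge2$, and whether $\rho(m,r)$ is achievable for all pointwise submodular utilities.

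## A APPENDIX: PROOFS OF LEMMA 1 AND THEOREM 1

**Proof of Lemma 1.** (a) Monotonicity of $G_t$ follows from that of $F$. Hence all $\lambda_s\ge0$ and $G_t\ge F$. Taking $B=\emptyset$ gives $G_t(\emptyset)\le m\Lambda_t$. If $B,B'$ attain $G_t(A),G_t(A')$, then
$$F(A\cup B)+F(A'\cup B')\ge F(A\cup A'\cup B\cup B')+F\big((A\cap A')\cup(B\cap B')\big).$$
Since $z$ is additive, using $B\cup B'$ for $A\cup A'$ and $B\cap B'$ for $A\cap A'$ proves submodularity.

For the other parts, let $\psi=F-z$, which is submodular on the subsets of $E_t$. For $\xi=(x_s,y)$, the definitions give
$$\min_{B\subseteq E_{s-1}}\psi(B+\xi)-\min_{B\subseteq E_{s-1}}\psi(B)=c_{s-1}(\xi)-\lambda_s\ge0,\tag{5}$$
with equality when $y=y_s$.

(b) Let $\xi=(x_s,y_s)$. By (5), some minimizer $B_0$ of $\psi$ over the subsets of $E_{s-1}+\xi$ contains $\xi$. Let $B$ minimize $\psi$ over the subsets of $E_t$. Then
$$\psi(B\cup B_0)\le\psi(B)+\psi(B_0)-\psi(B\cap B_0)\le\psi(B).$$
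So $G_t(\emptyset)$ is attained by a set containing $\xi$, and $G_t(\{\xi\})=G_t(\emptyset)$.

(c) We show by induction on $s$ that $\psi\ge0$ on all subsets of $h|_{\{x_1,\dots,x_s\}}$. The case $s=0$ is trivial. Let $\xi=(x_s,h(x_s))$ and $A\subseteq h|_{\{x_1,\dots,x_{s-1}\}}$, and let $B$ minimize $\psi$ over the subsets of $E_{s-1}$. By submodularity, (5) and the induction hypothesis,
$$\psi(A+\xi)+\psi(B)\ge\psi((A\cup B)+\xi)+\psi(A\cap B)\ge\psi(B).$$
Thus $\psi(A+\xi)\ge0$. Taking the whole set at $s=t$ proves (c). □

**Proof of Theorem 1.** Consider one round. Let $F$ denote the residual function and $V$ its value of $V_k$. After $t$ selections, let $h$ give each example a label minimizing $c_t(x,y)$. By Lemma 1(b), this minimum is zero for the selected examples. By (3), it is at most $\lambda_{t+1}$ for the others, where we set $\lambda_{t+1}=0$ if there are none. For a set $P$ with $|P|\le k$ and $F(h|_P)\ge V$, Lemma 1(a) gives
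$$V\le G_t(h|_P)\le m\Lambda_t+k\lambda_{t+1}.$$
Hence $(V-m\Lambda_{t+1})^+\le e^{-m/k}(V-m\Lambda_t)^+$, and so $\Lambda_{k/r}\ge V(1-e^{-m/r})/m$.

By Lemma 1(c) and (2), each round multiplies $(\mathrm{OPT}_k-f(\mathcal D))^+$ by at most $1-(1-e^{-m/r})/m$. This gives the ratio.

Each value of $G_t$ is a submodular minimization, which takes polynomial time (Schrijver, 2000). Each $\lambda_t$ is an integer combination of $O(t)$ values of $F$, with coefficients of polynomial bit length. □

## B APPENDIX: PROOFS OF LEMMAS 2–4

**Proof of Lemma 2.** For $p\in[0,1]^d$, let $W(p)\in[0,1]$ be the mean of $w$ under the product distribution with marginals $p$. This function is affine in each coordinate. Put $\theta=d^{-2/3}$, and draw independent uniform labels $o_1,\dots,o_d$.

Start with $p_y=(1/m,\dots,1/m)$ for all $y$. For $i=1,\dots,d$, compute the slopes $g_y=\partial_iW(p_y)$ and proceed as follows.

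- If $\max_y|g_y|>\theta$, make $i$ shared. Move each $p_y(i)$ by $\delta$ so that $W(p_y)$ falls by $\delta|g_y|$.
- Otherwise, let $o_i$ own $i$. Then $W(p_y)$ changes by $g_y(\mathbf 1(y=o_i)-1/m)$.

Let $Z_y$ be the sum of the changes of the second kind. They are martingale differences bounded by $\theta$, so $\mathbb EZ_y^2\le d^{-1/3}$. For large $d$, Chebyshev's inequality gives an outcome in which, for every $y$, we have $|Z_y|\le\delta$ and $y$ occurs at least $(1/m-\delta/2)d$ times among the $o_i$.

In this outcome, $W(p_y)\le\mathbb E_\mu w+\delta$ for all $y$. If $n$ coordinates are shared, then
$$0\le\sum_yW(p_y)\le m(1+\delta)-n\delta\theta.$$
So $n\le2md^{2/3}/\delta\le\delta d/2$ for large $d$. Each label therefore owns at least $(1/m-\delta)d$ coordinates, and we have a probe. □

**Proof of Lemma 3.** Let $\ell_t$ be the load after $t$ probes and $u_t=\ell_t-t/k$. The function $\phi(u)=\sqrt{\delta^2+u^2}$ satisfies $|\phi'|\le1$ and $\phi''\le1/\delta$.

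Choose the next probe by Lemma 2 with $w=(1+\phi'(u_t))/2$. For each label $y$, we get $\mathbb E_\mu[\phi'(u_t)(a_y-1)]\le2\delta$. Also $\mathbb E_\mu(a_y-1)^2\le M$. Taylor's theorem gives
$$\mathbb E_\mu\phi(u_{t+1})\le\mathbb E_\mu\phi(u_t)+\frac{2\delta}{k}+\frac{M}{2\delta k^2}.$$
Thus $\mathbb E_\mu|\ell_k-1|\le3\delta+M/(2\delta k)\le4\delta$. Since $\mathbb E_\mu\ell_k=1$, this implies $\mathbb E_\mu(1-\ell_k)^+\le2\delta$. □

**Proof of Lemma 4.** Put $q=1-c/m$, so that $q^r=1-\rho(m,r)$. Define the *price* of a probe with label $y$ to be $\prod_{l=1}^r(1-c\,p_y(i_l))$.

**Claim 1.** *Conditional on $i_1,\dots,i_{j-1}$, each probe in batch $j$ has expected price at most $(1-c)q^{r-1}+O(\delta)$.*

*Proof.* Suppose label $y$ owns $N_y$ of the coordinates $i_1,\dots,i_{j-1}$, counted with multiplicity. Let $u=\sum_yN_y$ and $N=\max_yN_y$, and let $t$ be the number of labels with $N_y=N$.

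Each of the $j-1-u$ shared coordinates contributes a factor within $\delta$ of $q$ to (4), whatever the label. With probability at least $t(1/m-\delta)$, the new coordinate $i_j$ is owned by one of the $t$ labels. Hence the expected minimum of (4) is at most
$$q^{j-1-u}(1-c)^N(1-ct/m)+O(\delta).$$

We next show that $(1-c)^N(1-ct/m)\le(1-c)q^u$. If $N=0$, then $t=m$ and $u=0$, so equality holds. If $N\ge1$, Bernoulli's inequality gives $1-c\le q^m$ and $1-ct/m\le q^t$. The left side is then at most $(1-c)q^{(N-1)m+t}$, and $u\le(N-1)m+t$.

So the first $j$ factors of the price have expected product at most $(1-c)q^{j-1}+O(\delta)$. The later coordinates are independent of the probe and its label. The label owns a fraction at least $1/m-\delta$ of all coordinates, so each later factor has mean at most $q+\delta$. □

Suppose now that $i_1,\dots,i_r$ are distinct. Define
$$\ell^*(v)=\frac mr\sum_lv_{i_l},\qquad w=e^{-\ell^*}=\prod_l(1-cv_{i_l}).$$
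Then $\mathbb E_\mu w=q^r$ and $\mathbb E_\mu[w\ell^*]=(1-c)q^{r-1}$. Moreover, $\mathbb E_\mu[w\ell]$ is the total price divided by $k$. Convexity gives $e^{-\ell}\ge w(1+\ell^*-\ell)$, and hence
$$\mathbb E_\mu e^{-\ell}\ \ge\ q^r+(1-c)q^{r-1}-\frac{\text{total price}}{k}.\tag{6}$$

There are at most $k$ probes, so by Claim 1 the right side has expectation at least $q^r-O(\delta)$. It is always at most 2, and the coordinates fail to be distinct with probability at most $r^2/d=O(\delta)$. Thus the left side of (6) also has expectation at least $q^r-O(\delta)$, and some outcome attains this bound. □

## C APPENDIX: PROOF OF THEOREM 2

We use the following form of Feige's theorem, due to Ezra et al. (2024, Proposition 3.2). Fix $R>1$ and $0<\delta<1/e$. The input is an integer $s$ and a family $\mathcal S$ of subsets of a set $U$, each of size $|U|/s$. It is NP-hard to distinguish between these cases:

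- **Yes:** some $s$ members cover $U$, and hence partition it.
- **No:** for every $n\le Rs$, any $n$ members cover at most a fraction $1-e^{-n/s}+\delta$ of $U$.

We take $e^{-R}\le\delta$, so the last bound holds for all $n$. We may assume that $s$ exceeds any given constant, since otherwise exhaustive search decides the instance.

Put $K=\lceil1/\delta\rceil$ and $k=r\lfloor s/(rK)\rfloor$. For large $s$, we have $(1-\delta)s\le Kk\le s$ and $k\ge M/\delta^2$.

An example consists of a probe together with, for each label $y$ and cell $v$, a list of $\lfloor Ka_y(v)\rfloor$ members of $\mathcal S$. Repetitions are allowed. The pool contains $k$ copies of every such example. The universe is $\Omega\times U$, and $(v,u)$ has weight $\mu(v)/|U|$. With label $y$, an example covers $(v,u)$ if $u$ lies in a set on its list for $y$ and $v$. The number of probes and the total length of the lists of an example are bounded by constants, so the instance has polynomial size.

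**Claim 2.** *On a yes-instance, $\mathrm{OPT}_k\ge1-4\delta$.*

*Proof.* Choose probes by Lemma 3. For each label and cell, fill the list with the next sets of the partition not yet received in that cell, continuing arbitrarily once none remain. Cell $v$ receives at least $Kk\ell(v)-k$ list entries. Its covered fraction is therefore at least
$$\min\{1,(Kk\ell(v)-k)/s\}\ge\min\{1,\ell(v)\}-2\delta.$$
Now apply Lemma 3. □

On a no-instance, cell $v$ receives at most $Kk\ell(v)\le s\ell(v)$ sets. Every run therefore has utility at most $1-\mathbb E_\mu e^{-\ell}+\delta$.

Given a polynomial-time policy, simulate it against rule (4) for each of the $d^r$ tuples of coordinates. This is a constant number of runs, and the rule is a fixed finite table. No example is queried twice, so each run agrees with some labeling.

On a no-instance, Lemma 4 gives a run with utility at most $\rho(m,r)+O(\delta)$. If the policy has ratio $\rho(m,r)+\varepsilon$, then on a yes-instance every run has utility at least $(\rho(m,r)+\varepsilon)(1-4\delta)$. For small $\delta$, this distinguishes the two cases. □

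## D APPENDIX: PROOF OF THEOREM 3

Partition the labels into $m'$ groups, each of size at least two. Take $m'=\lfloor m/2\rfloor$ for part (a) and $m'=1$ for part (b). We use probes for $m'$ labels, with each group acting as one label. If $m'=1$, we use a single cell and a single probe of density 1. Then $M=1$, and Lemmas 3 and 4 hold trivially for any number of rounds, with no error term. Assume $k\ge M/\delta^2$.

The pool consists of the internal nodes of the complete $m$-ary tree of depth $k$. The pair $(x,y)$ is the edge from $x$ to its $y$-th child. Node $x$ carries the probe that the rule of Lemma 3 selects after seeing the groups on the path to $x$. An edge $\xi=(x,y)$ carries that probe's density $a_\xi$ for the group of $y$.

Fix a cell $v$. Write $\alpha_\xi=a_\xi(v)/k$, and let $A_\xi$ be the sum of $\alpha$ over the edges strictly above $\xi$ on its path from the root. Call $\xi$ *active* if $A_\xi+\alpha_\xi\le1-\delta$. Give the edges independent coins, where the coin of $\xi$ shows heads with probability
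$$\kappa_\xi=\frac{\alpha_\xi}{1-A_\xi}\le\frac{M}{\delta k}$$
if $\xi$ is active, and never otherwise.

A point of the universe is a cell together with an outcome of its coins. Its weight is $\mu(v)$ times the probability of that outcome. An edge covers the point if its coin shows heads and all coins above it show tails.

By telescoping, an active edge covers a fraction $\alpha_\xi$ of the cell. Edges on one path cover disjoint sets. So a root-to-leaf path covers a fraction at least $\min\{\ell(v),1-\delta-M/k\}$ of cell $v$. Following the tree and applying Lemma 3 gives $\mathrm{OPT}_k\ge1-4\delta$.

A *chain* is a set of edges lying on one root-to-leaf path.

**Claim 3.** *If every chain in $\mathcal D$ has at most $\delta^2k/M$ edges, then $f(\mathcal D)\le1-\mathbb E_\mu e^{-\ell}+O(\delta)$, where $\ell$ is the load of $\mathcal D$.*

*Proof.* Fix a cell. For $\xi\in\mathcal D$, let $H_\xi$ be the event that its coin shows heads and all coins above it *outside $\mathcal D$* show tails. This event contains the set covered by $\xi$.

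The edges of $\mathcal D$ above $\xi$ form a chain, so the product of their tail probabilities is at least $1-\delta$. Hence $\mathbb P[H_\xi]\le\alpha_\xi/(1-\delta)\le\delta$.

All the events $H_\xi$ are increasing in the coins of $\mathcal D$ and decreasing in the other coins. By the inequality of Harris (1960), events that are monotone in the same directions in independent variables are positively correlated. So the uncovered fraction is at least
$$\prod_{\xi\in\mathcal D}(1-\mathbb P[H_\xi])\ge e^{-\ell(v)/(1-\delta)^2}\ge e^{-\ell(v)}-O(\delta).$$
The last step uses $e^{-(1+x)\ell}\ge e^{-\ell}-x$ for $x,\ell\ge0$. □

The adversary chooses the group for each node of a batch $S$ by rule (4). Within that group, it chooses a child whose subtree contains the fewest nodes of $S$.

Let $n(x)$ count the nodes of $S$ in the subtree of $x$, including $x$. If $x'\in S$ lies below the edge chosen at $x$, then $n(x)\ge2n(x')+1$, because the group has at least two labels. So this batch contributes at most $\log_2(|S|+1)$ edges to any chain. By concavity, every chain in the final labeling has at most $r\log_2(1+k/r)$ edges.

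This is at most $\delta^2k/M$ when $r$ is fixed and $k$ is large. When $M=1$, it is also at most $\delta^2k$ for all $r\le\eta k$, provided $\eta$ is small. Claim 3 and Lemma 4 then give a run with utility at most $\rho(m',r)+O(\delta)$. Taking $\delta$ small proves both parts. □

## E APPENDIX: PROOF OF THEOREM 4

(a) In each round, simulate an optimal sequential policy for the residual function $F$. When it selects $x_t$, compute $\lambda_t$ and $y_t$ as in Section 3.1, and give it the answer $y_t$. Let $\mathcal D^*$ be the resulting set of $t\le k$ pairs. By Lemma 1(a,b),
$$\mathrm{OPT}_k(F)\le F(\mathcal D^*)\le G_t(\mathcal D^*)=G_t(\emptyset)\le m\Lambda_t.$$
Now query these $t$ examples as one batch. By Lemma 1(c) and (2), the round multiplies $(\mathrm{OPT}_k-f(\mathcal D))^+$ by at most $1-1/m$.

(b) Use the construction of Appendix C with $s=Kk$, and let $\mathcal S$ consist of $s$ singletons. The proof of Claim 2 gives $\mathrm{OPT}_k\ge1-4\delta$. Each pair covers weight at most $1/k$.

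Draw $i_1,\dots,i_r$ independently and uniformly. Give each example in batch $j$ the label that owns $i_j$, or label 1 if $i_j$ is shared. Examples of the first kind cover only cells in $\bigcup_j\{v:v_{i_j}=1\}$, which has measure at most $1-(1-1/m)^r$. A probe shares at most $m\delta d$ coordinates, so the expected number of examples of the second kind is at most $m\delta Ck$. Some run therefore has utility at most $1-(1-1/m)^r+m\delta C$. Take $\delta$ small. □

## F APPENDIX: PROOF OF THEOREM 5

**Claim 4.** *Let $f$ be pointwise submodular and $V=V_k(f)$. Let $b\ge1$ be an integer, $\beta=b/k$ and $\eta=m\sqrt\beta$, and suppose $\eta\le1/5$. Then some $S$ with $|S|\le b$ satisfies $\min_hf(h|_S)\ge(1-5\eta)\beta V$.*

*Proof.* Assume $V>0$. Suppose first that some set of at most $mb$ examples has worst-case value at least $m\beta V$. Split it into $m$ parts of size at most $b$. By subadditivity, one part has worst-case value at least $\beta V$, and we are done. We may therefore assume that every set of at most $mb$ examples has a labeling of value below $m\beta V$.

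Put $\lambda=(1-\eta)V/k$. For any set $A$ of pairs, define its *deficit*
$$n(A)=\max\{\lambda|B|-f(B):B\subseteq A\text{ is a partial labeling}\}.$$
The deficit is nonnegative and monotone. For a set $U$ of examples, let $\mathcal D_U$ be a uniformly random labeling of $U$.

*Step 1: some $U$ with $|U|=mb$ has $\mathbb E\,n(\mathcal D_U)\le2\eta\lambda b$.* We add examples one at a time. Given $U$ with $|U|<mb$, define for pairs $\xi$ whose example is outside $U$
$$\Delta(\xi)=\mathbb E[n(\mathcal D_U+\xi)-n(\mathcal D_U)].$$
Let $h$ have value below $m\beta V$ on $U$, and let it give each $x\notin U$ a label maximizing $\Delta(x,y)$. By the definition of $V$ and subadditivity, $h$ contains a set $P$ of at most $k$ pairs outside $U$ with $f(P)\ge(1-m\beta)V$.

Let $w_\xi$ be the successive marginal gains of $P$ in a fixed order. Then $w(P)=f(P)$, and $w(B)\le f(B)$ for all $B\subseteq P$. The set $Q=\{\xi\in P:w_\xi\ge\lambda\}$ satisfies
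$$w(Q)\ge(1-m\beta)V-k\lambda=(\eta-m\beta)V\ge\eta V/2.$$

Fix an outcome $\mathcal D$ of $\mathcal D_U$. For $A\subseteq P$, put
$$G(A)=\min_{B\subseteq\mathcal D}\{f(A\cup B)+\lambda|\mathcal D\setminus B|\},\qquad g(\xi)=G(\{\xi\})-G(\emptyset).$$
All these sets lie in one labeling. So, as in Lemma 1(a), $G$ is monotone submodular, $G\ge f$, and $G(\emptyset)\le\lambda|U|\le m\beta V$. The definitions also give $n(\mathcal D+\xi)-n(\mathcal D)=(\lambda-g(\xi))^+$.

For $A=\{\xi\in Q:g(\xi)<w_\xi\}$, we have $w(A)\le G(A)\le G(\emptyset)+\sum_{\xi\in A}g(\xi)$. Since $w_\xi\ge\lambda$ on $Q$,
$$\sum_{\xi\in Q}\frac{w_\xi}{\lambda}(\lambda-g(\xi))^+\le\sum_{\xi\in Q}(w_\xi-g(\xi))^+\le m\beta V.$$
Taking expectations and using $w(Q)\ge\eta V/2$, we find $\xi\in Q$ with $\Delta(\xi)\le2\sqrt\beta\,\lambda$. By the choice of $h$, the same bound holds for every label of that example. Add the example to $U$. After $mb$ additions, the expected deficit is at most $2\eta\lambda b$.

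*Step 2: subsampling.* Let $S$ contain each example of $U$ independently with probability $1/m$. We show that
$$\mathbb E\,n(S\times\mathcal Y)\le\mathbb E\,n(\mathcal D_U).$$
Change from one distribution to the other one example at a time. Condition on the set $A$ of pairs present for all examples other than $x$. Adding all labels of $x$ with probability $1/m$ raises the expected deficit by
$$\frac1m\max_y\{n(A+(x,y))-n(A)\}.$$
Adding one uniform label raises it by $\frac1m\sum_y\{n(A+(x,y))-n(A)\}$, which is at least as large. This proves the inequality.

The binomial variable $|S|$ has integer mean $b$, so $\mathbb P[|S|\ge b]\ge1/2$ (Kaas and Buhrman, 1980). Some outcome therefore has $|S|\ge b$ and $n(S\times\mathcal Y)\le4\eta\lambda b$. Every labeling of a $b$-element subset of this $S$ has value at least $(1-4\eta)\lambda b\ge(1-5\eta)\beta V$. □

If $r\ge k$, Theorem 5 follows from Cuong et al. (2014, Theorem 3). Otherwise, split $k$ into $r$ positive batch sizes $b_j\le2k/r$, and put $\bar\eta=m\sqrt{2/r}$. If $\bar\eta>1/5$, the statement is trivial.

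If $\bar\eta\le1/5$, apply Claim 4 to the residual utility in each round. By (2), round $j$ multiplies $(\mathrm{OPT}_k-f(\mathcal D))^+$ by at most $\exp(-(1-5\bar\eta)b_j/k)$. The final ratio is at least
$$1-e^{-(1-5\bar\eta)}\ge1-1/e-5\bar\eta\ge1-1/e-8m/\sqrt r.\qquad\square$$
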